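# A LONG-MEMORY ITERATION FOR SKEW-SYMMETRIC EQUILIBRIUM PROBLEMS: BEST RESPONSES, RELATIVE ERRORS AND COMPLEXITY EXPONENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many best responses are needed to solve a generalized equilibrium problem with a skew-symmetric bimapping. We assume that the problem is unconstrained, that its subproblems are smooth and strongly convex with condition number $q$, and that its diagonal gradient is Lipschitz with normalized constant $\kappa$. For every $q>1$, the Mann iteration of best responses can fail for all step sizes. We prove that a suitable average over the whole past converges linearly. For fixed $q$, the dimension-free deterministic complexity is $\kappa^{p}$ up to logarithmic factors, where $p=\pi/(4\arctan q^{-1/2})$. More generally, a Lipschitz monotone equation that has a solution can be solved to any residual from values with any fixed relative error $\varepsilon<1$. The optimal dimension-free deterministic rate exponent is $(2/\pi)\arccos\varepsilon$. We apply this to split generalized equilibrium, variational inequality and fixed point problems with a common solution.

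*2020 Mathematics Subject Classification:* 47H05, 47J25, 90C33, 90C60.

*Key words and phrases:* Generalized equilibrium problem, Skew-symmetric bimapping, Best response, Relative error, Oracle complexity.

## 1. Introduction

In what follows, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. Given $F,\phi:C\times C\to\mathbb R$, the *generalized equilibrium problem* (in short, GEP) asks for $x^*\in C$ with

$$\Psi(x^*,y):=F(x^*,y)+\phi(y,x^*)-\phi(x^*,x^*)\ge0,\quad\forall y\in C.\tag{1.1}$$

The case $\phi=0$ is the problem of Blum and Oettli [5]. One usually assumes that $F(x,x)=0$, that $F(x,y)+F(y,x)\le0$, and that $\phi$ is *skew-symmetric* in the sense of Antipin [1]:

$$\phi(x,x)-\phi(x,y)-\phi(y,x)+\phi(y,y)\ge0.\tag{1.2}$$

Farid and Kazmi [8] coupled a split form of GEP(1.1) with a variational inequality and a fixed point problem. They studied a viscosity scheme built on the $K$-mapping of [10]. Each step of that scheme evaluates two resolvents exactly, and each resolvent is itself a problem of the form (1.1). This raises two questions.

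The first is whether one can work with the *best response*

$$Rx=\arg\min_{y\in C}\Psi(x,y)\tag{1.3}$$

alone. It is an ordinary convex problem, and its fixed points are the solutions of (1.1). Convergence of damped best responses is known under further conditions, such as weak convexity-concavity [18] or monotonicity conditions on the derivatives of $\Psi$ [4, 14]. Linear subproblems are treated in [9], and corrected best responses for monotone games in [20]. The methods of [1] change the subproblem by adding a proximal term.

The second question is how inaccurate the evaluations may be. Rockafellar [16] allows relative errors whose tolerances are summable. Solodov and Svaiter [17] allow a constant tolerance, but they use an exact element of the graph of the operator. For gradient methods in minimization, constant relative errors are studied in [11], for example.

We answer both questions with one iteration. For best responses it reads

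$$x_{n+1}=\tau^\alpha x_n+\sum_{j\ge1}\Big|\binom{\alpha}{j}\Big|(1-\tau)^jx_{n+1-j}+\gamma(Rx_n-x_n),\tag{1.4}$$

where $x_k=x_0$ for $k<0$. For $\alpha=1$ this is the usual Mann iteration. We take $\alpha<1$, so that the whole past enters, as it may in Mann's original method [13]. Our results are as follows.

(a) Let $C=H$, let $\Psi(x,\cdot)$ be $\mu$-strongly convex with $q\mu$-Lipschitz gradient, and let $x\mapsto\nabla_2\Psi(x,x)$ be $\kappa\mu$-Lipschitz. With suitable parameters, (1.4) converges linearly. For fixed $q$ it needs $\kappa^{p}$ best responses up to logarithmic factors, where

$$p=\frac{\pi}{4\arctan(1/\sqrt q)}.\tag{1.5}$$

In high dimension no deterministic method has a smaller exponent (Theorem 3.3). For instance, $p=1$ for $q=1$, $p=3/2$ for $q=3$, and $p\sim\pi\sqrt q/4$ as $q\to\infty$.

(b) Let $G:H\to H$ be monotone and Lipschitz with a zero, and suppose that its values are known up to a relative error $\varepsilon<1$. For every $\alpha<\frac2\pi\arccos\varepsilon$, the residual $O(N^{-\alpha})$ can be reached with $N$ evaluations. In high dimension no deterministic method has an exponent above $\frac2\pi\arccos\varepsilon$, even if $I-G$ is firmly nonexpansive (Theorems 3.1 and 3.2). The upper bound applies to the constrained, nonsmooth split problem of [8] (Corollary 3.5).

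To our knowledge both exponents are new, but several of the tools are borrowed. The weights are those of discrete fractional calculus [12], and the use of a fractional order to preserve a phase margin goes back to Bode [7]. Lemma 2.6 uses a symmetric multiplier of Zames–Falb type [19], with exponential weights as in [6, 11]. The lower bound combines Nemirovsky's resisting oracle [15] with the classical Bernstein–Walsh argument. See [2] for related spectral bounds in games.

## 2. Preliminaries

We refer to [3] for standard facts on monotone, averaged and firmly nonexpansive mappings.

**Definition 2.1.** Let $G:H\to H$ and $0\le\varepsilon<1$. A vector $d$ is an *$\varepsilon$-value* of $G$ at $x$ if $\|d-Gx\|\le\varepsilon\|Gx\|$. We put

$$\alpha_*=\frac2\pi\arccos\varepsilon,\qquad p=\frac1{\alpha_*},\qquad q=\frac{1+\varepsilon}{1-\varepsilon}.$$

With this relation between $\varepsilon$ and $q$, the number $p$ agrees with (1.5). Nothing else is assumed about the errors, so they may be chosen adversarially. The identity

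$$\|(1-\varepsilon^2)v-g\|^2-\varepsilon^2\|g\|^2=(1-\varepsilon^2)\big(\|v-g\|^2-\varepsilon^2\|v\|^2\big)$$

shows that

$$\|v-Gx\|\le\varepsilon\|v\|\iff(1-\varepsilon^2)v\text{ is an $\varepsilon$-value of $G$ at }x.\tag{2.1}$$

**Assumption 2.2.** *Let $C=H$, $\mu>0$, $q\ge1$ and $\kappa\ge1$.*

1. *$F$ is monotone, $F(x,x)=0$, and $\phi$ is skew-symmetric.*
2. *For each $x$, the function $\Psi(x,\cdot)$ is $\mu$-strongly convex and has a $q\mu$-Lipschitz gradient.*
3. *The diagonal gradient $Gx=\nabla_2\Psi(x,x)$ is $\kappa\mu$-Lipschitz.*

**Lemma 2.3.** *Under Assumption 2.2, $G$ is $\mu$-strongly monotone, and its unique zero is the unique solution of* (1.1). *Moreover, $\frac{2q\mu}{q+1}(x-Rx)$ is an $\varepsilon$-value of $G$ at $x$, with $\varepsilon=\frac{q-1}{q+1}$. The last assertion uses only condition 2.*

*Proof.* Condition 1 gives $\Psi(x,y)+\Psi(y,x)\le0$, and condition 2 gives

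$$\Psi(x,y)\ge\langle Gx,y-x\rangle+\tfrac\mu2\|y-x\|^2.$$

Adding this to the same inequality with $x$ and $y$ interchanged proves strong monotonicity. Hence $G$ has exactly one zero. By convexity, $x$ solves (1.1) if and only if $Gx=0$.

By the Baillon–Haddad theorem, $\nabla_2\Psi(x,\cdot)-\frac{(q+1)\mu}2I$ is $\frac{(q-1)\mu}2$-Lipschitz. Compare its values at $x$ and at $Rx$, where the gradient vanishes. This gives $\|Gx-v\|\le\varepsilon\|v\|$ for $v=\frac{(q+1)\mu}2(x-Rx)$. Now apply (2.1). $\square$

The next lemma shows that many affine mappings are best response mappings. For a bounded linear operator $M$ we write $|M|=(M^*M)^{1/2}$, so that $\||M|e\|=\|Me\|$.

**Lemma 2.4.** *Let $x^*\in H$, and suppose that*

$$Gx=\tfrac{q+1}2\big(M+\varepsilon|M|\big)(x-x^*)$$

*is $q$-strongly monotone and $\kappa$-Lipschitz. Then there is a continuous $\phi$ that satisfies Assumption 2.2 with $F=0$ and $\mu=1$, has diagonal gradient $G$, and has best response $Rx=x-M(x-x^*)$.*

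*Proof.* Put $v=M(x-x^*)$ and $b=\frac12(M+|M|)(x-x^*)$. Then $\langle b,v-b\rangle=0$ and $Gx=v+(q-1)b$. With $u=y-x+v$, define

$$\phi(y,x)=\tfrac12\|u\|^2+(q-1)\max_{0\le s\le1}\Big\{s\langle u,b\rangle-\tfrac{s^2}2\|b\|^2\Big\}.$$

The maximum equals $\frac12\|u\|^2-\frac12\operatorname{dist}(u,[0,b])^2$. It is convex in $u$, and its gradient is the projection $P_{[0,b]}u$. Hence

$$\nabla_1\phi(y,x)=u+(q-1)P_{[0,b]}u,$$

which gives condition 2. The gradient vanishes at $u=0$, so $Rx=x-v$. At $y=x$ we have $u=v$ and $P_{[0,b]}v=b$, so the diagonal gradient is $G$.

Finally, $\phi(y,x)-\phi(x,x)\le\langle Gx,y-x\rangle+\frac q2\|y-x\|^2$. Adding the inequality with $x$ and $y$ interchanged, and using $q$-strong monotonicity, gives (1.2). $\square$

**Remark 2.5.** Let $q>1$, $H=\mathbb C$ and $x^*=0$. Let $M$ be multiplication by a number $\lambda$ with $\operatorname{Re}\lambda=-\varepsilon|\lambda|/2$ and $|\lambda|=4q/(q-1)$. Lemma 2.4 applies. For every $t\ge0$,

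$$|(1-t)x+tRx|=|1-t\lambda|\,|x|\ge|x|.$$

So the Mann iteration of best responses fails for all nonnegative step sizes, from every starting point other than the solution.

For $0<\alpha<1$ write

$$(1-z)^\alpha=1-\sum_{j\ge1}c_jz^j,\qquad c_j>0,\qquad\sum_{j\ge1}c_j=1.\tag{2.2}$$

Sequences $u=(u_n)_{n\ge0}$ in $H$ are extended by zero to $n<0$, and $Z$ denotes the delay $(Zu)_n=u_{n-1}$. For $0<\rho<1$ put

$$\|u\|_N^2=\sum_{n=0}^N\rho^{-2n}\|u_n\|^2.$$

Since $\|Zu\|_N\le\rho^{-1}\|u\|_N$, every power series $b(z)=\sum b_jz^j$ satisfies

$$\|b(Z)u\|_N\le\Big(\sum_j|b_j|\rho^{-j}\Big)\|u\|_N.\tag{2.3}$$

The following estimate is the heart of the paper. Its constant does not depend on the operator, and it tends to $1$ as $\alpha\to0$.

**Lemma 2.6.** *Let $G:H\to H$ be monotone and Lipschitz with $G0=0$. Let $e_0,\dots,e_N\in H$, $g_n=Ge_n$ and $\xi=(I-\rho^2Z)^\alpha e+g$. Then*

$$\cos(\pi\alpha/2)\,\|g\|_N\le\|\xi\|_N.$$

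*Proof.* The relation between the sequences is equivalent to

$$e_n=(I+G)^{-1}\Big(\xi_n+\sum_{j\ge1}c_j\rho^{2j}e_{n-j}\Big).$$

Put $\xi_n=0$ for $n>N$, and use this formula to define $e_n$ and $g_n=Ge_n$ for $n>N$. Write $\bar u_n=\rho^{-n}u_n$ for each of the three sequences. Then

$$(I-\rho Z)^\alpha\bar e=\bar\xi-\bar g.\tag{2.4}$$

The resolvent is nonexpansive and fixes $0$, so

$$\|\bar e_n\|\le\|\bar\xi_n\|+\sum_{j\ge1}c_j\rho^j\|\bar e_{n-j}\|.$$

As $\sum c_j\rho^j<1$, Young's inequality on finite sections shows that $\bar e\in\ell^2(\mathbb Z;H)$. The same then holds for $\bar g$.

On the unit circle let

$$m(z)=|1-\rho z|^\alpha=(1+\rho^2)^{\alpha/2}\Big(1-\frac{\rho(z+z^{-1})}{1+\rho^2}\Big)^{\alpha/2}.$$

Expanding by (2.2), with exponent $\alpha/2$, gives

$$m(z)=m_0-\sum_{j\ge1}m_j(z^j+z^{-j}),\qquad m_j\ge0.$$

The expansion also converges absolutely at $z=\rho$, where its sum is zero. Thus $m_0=\sum_{j\ge1}m_j(\rho^j+\rho^{-j})$. It follows that, in $\ell^2(\mathbb Z;H)$,

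$$\langle\bar g,m(Z)\bar e\rangle=\sum_{j\ge1}m_j\sum_{n\in\mathbb Z}\rho^{-2n-j}\langle g_{n+j}-g_n,e_{n+j}-e_n\rangle\ge0.\tag{2.5}$$

Here we used monotonicity and the fact that $g_n=Ge_n$ also holds for $n<0$.

The operator $V=m(Z)(I-\rho Z)^{-\alpha}$ has symbol $|1-\rho z|^\alpha/(1-\rho z)^\alpha$. This symbol has modulus $1$ and argument in $[-\pi\alpha/2,\pi\alpha/2]$. By (2.4), (2.5) and Parseval's identity,

$$\cos(\pi\alpha/2)\|\bar g\|^2\le\langle\bar g,V\bar g\rangle\le\langle\bar g,V\bar\xi\rangle\le\|\bar g\|\,\|\bar\xi\|.$$

Since $\|\bar\xi\|=\|\xi\|_N$ and $\|\bar g\|\ge\|g\|_N$, the lemma follows. $\square$

## 3. Main Results

We first prove the upper bounds for monotone equations and then the lower bounds. Together they determine the complexity exponent of best responses.

**Theorem 3.1.** *Let $G:H\to H$ be monotone and $L$-Lipschitz, and let $Gx^*=0$. Let $0\le\varepsilon<1$ and $0<\alpha<\alpha_*$, and put*

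$$\delta=\cos(\pi\alpha/2)-\varepsilon,\qquad h=\frac{\delta}{40L},\qquad D=\|x_0-x^*\|.$$

*With $x_k=x_0$ for $k<0$, generate*

$$x_{n+1}=\tau^\alpha a_n+\sum_{j\ge1}c_j(1-\tau)^jx_{n+1-j}-hd_n,\tag{3.1}$$

*where $d_n$ is any $\varepsilon$-value of $G$ at $x_n$.*

(i) *Suppose that $\|Gx\|\ge\mu\|x-x^*\|$ for all $x$, where $0<\mu\le L$. Take $a_n=x_n$ and $\tau=\big(\delta^2\mu/(320L)\big)^{1/\alpha}$. Then*

$$\|x_n-x^*\|\le\tau^{-3/2}(1-\tau)^{n/2}D,\quad\forall n\ge0.$$

(ii) *Without that assumption, take $a_n=x_0$ and $\tau=3\log N/N$, where $N\ge2$ is so large that $\tau\le\delta/4$. Let $k\in\{0,\dots,N\}$ minimize $h^2\|d_k\|^2+\tau^{2\alpha}\|x_k-x_0\|^2$. Then*

$$\|Gx_k\|\le\frac{1600LD}{\delta^3}\Big(\frac{3\log N}N\Big)^\alpha,\qquad\|x_k-x_0\|\le\frac{40D}\delta.$$

*Proof.* Put $\sigma=1-\tau$, $\rho=\sqrt\sigma$ and $\eta=\tau^\alpha$. In both cases $\tau\le\delta/4$, so

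$$\rho^{-1}\le1+\tau\le1+\delta/4\le5/4.$$

For $n\ge0$ put $e_n=x_n-x^*$ and $g_n=Gx_n$, and extend $e,g,d$ by zero. Let $u=(I-\sigma Z)^\alpha e$. Since $\eta+\sum c_j\sigma^j=1$, the scheme takes the form

$$u=f-hZd,\tag{3.2}$$

where

$$f_0=e_0,\qquad f_n=\eta(a_{n-1}-x^*)+\Big(\sum_{j>n}c_j\sigma^j\Big)e_0\quad(n\ge1).$$

The coefficient of $e_0$ here lies in $[0,\sigma^n]$. The rest of the argument consists of four claims.

**Claim 1.** $\|e\|_N\le2\eta^{-1}\|u\|_N$ and $\|(I-Z)e\|_N\le4\|u\|_N$ for every $N$.

The coefficients of $(1-\sigma z)^{-\alpha}$ are positive and decreasing. Its value at $z=1/\rho$ is $(1-\rho)^{-\alpha}\le2/\eta$. So (2.3) gives the first bound.

The series $(1-z)(1-\sigma z)^{-\alpha}$ has constant term $1$, and its other coefficients are negative. Its value at $1/\rho$ is $-(1-\rho)^{1-\alpha}/\rho\ge-5/4$. The corresponding constant in (2.3) is therefore at most $2+5/4\le4$.

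**Claim 2.** $h\|g\|_N\le3\delta^{-1}\|f\|_N$ for every $N$.

Since $\|d_n\|\le2\|g_n\|$, equation (3.2) gives

$$\|u\|_N\le\|f\|_N+\tfrac52h\|g\|_N.\tag{3.3}$$

Apply Lemma 2.6 to the operator $e\mapsto hG(x^*+e)$. The corresponding sequence $\xi$ is

$$\xi=u+hg=f+h(I-Z)g+hZ(g-d).$$

We have $\|g_n-g_{n-1}\|\le L\|e_n-e_{n-1}\|$ for all $n\ge0$. Using Claim 1, (3.3) and $4hL=\delta/10$, we obtain

$$\begin{aligned}(\varepsilon+\delta)h\|g\|_N&\le\|f\|_N+4hL\|u\|_N+(1+\delta/4)\varepsilon h\|g\|_N\\&\le\tfrac{11}{10}\|f\|_N+(\varepsilon+\delta/2)h\|g\|_N.\end{aligned}$$

The claim follows.

**Claim 3.** Assertion (i) holds.

Here $\eta=\delta h\mu/8$ and $\|e_n\|\le\|g_n\|/\mu$. Since $\sum_n\rho^{-2n}\sigma^{2n}=1/\tau$,

$$\|f\|_N\le\tfrac54\eta\|e\|_N+\tau^{-1/2}D\le\tfrac{5}{32}\delta h\|g\|_N+\tau^{-1/2}D.$$

Claim 2 now gives $h\|g\|_N\le6\delta^{-1}\tau^{-1/2}D$. Hence

$$\rho^{-N}\|e_N\|\le\frac{\|g\|_N}\mu\le\frac{\tau^{-1/2}D}{\eta}\le\tau^{-3/2}D,$$

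and $N$ is arbitrary.

**Claim 4.** Assertion (ii) holds.

Put $W=\sum_{n=0}^N\sigma^{-n}$. Then $W\ge e^{\tau N}=N^3\ge\tau^{-3}$, so $\tau^{-1/2}\le\eta\sqrt W$. As $\|f_n\|\le(\eta+\sigma^n)D$, we get $\|f\|_N\le2\eta D\sqrt W$.

Claim 2 and (3.3) give $\|u\|_N\le9\delta^{-1}\|f\|_N$. Together with Claims 1 and 2, this yields

$$h\|d\|_N\le\frac{12\eta D\sqrt W}\delta,\qquad\eta\|(x_n-x_0)_{n\ge0}\|_N\le\frac{37\eta D\sqrt W}\delta.$$

A minimum is at most a weighted mean, so

$$h^2\|d_k\|^2+\eta^2\|x_k-x_0\|^2\le(40\eta D/\delta)^2.$$

Finally, $\|Gx_k\|\le\|d_k\|/(1-\varepsilon)\le\|d_k\|/\delta$. This gives both bounds. $\square$

A *deterministic method with $N$ queries* chooses points $z_0,\dots,z_{N-1}$ and an output $z_N$, each as an arbitrary function of the preceding answers. It may know all the parameters. In the next theorem the initial guess is $0$.

**Theorem 3.2.** *Let $0\le\varepsilon<1$, $N\ge1$ and $\dim H\ge5N+7$. Consider any deterministic method with $N$ queries.*

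(i) *Suppose that the answers are best responses and that $\kappa\ge4q^3$. There is a problem satisfying Assumption 2.2, with $F=0$, continuous $\phi$ and $\|x^*\|=1$, for which*

$$\|z_N-x^*\|\ge\big(1-2(2q^3/\kappa)^p\big)^N.$$

(ii) *Suppose that the answers are $\varepsilon$-values. There are a firmly nonexpansive affine $G$ with a zero of norm $1$, and admissible answers, for which*

$$\|Gz_N\|\ge\frac{(1-\varepsilon)^2}{64}N^{-\alpha_*}.$$

*Proof.* Let $0<\beta\le1/2$ be a parameter. On the closed unit disc, using the principal power, define

$$w(\zeta)=\Big(\frac{1-\zeta}{1+\zeta}\Big)^{\alpha_*},\qquad t=\frac w{w-1},\qquad\lambda=\beta+t,$$

with $t(-1)=1$. The function $w-1$ vanishes only at $0$, where it has a simple zero.Thus $\zeta\lambda(\zeta)$ is holomorphic in the open disc and continuous on its closure. Also $\lambda(r)=0$, where $r\in(0,1)$ is defined by

$$\frac{1-r}{1+r}=\Big(\frac\beta{1+\beta}\Big)^p.$$

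In particular, $r\ge1-2\beta^p$.

**Claim 1.** On the unit circle, $s=\lambda+\varepsilon|\lambda|$ satisfies

$$\operatorname{Re}s\ge(1-\varepsilon)\beta,\qquad\operatorname{Re}s\ge\frac{1-\varepsilon}8|s|^2,\qquad|s|\le2q.\tag{3.4}$$

For $\zeta\ne\pm1$ we have $\arg w=\pm\pi\alpha_*/2$ and $1/t=1-1/w$. Hence

$$\operatorname{Re}(1/t)=1-\varepsilon/|w|,\qquad|1/t|\ge1/|w|-1.$$

So $\operatorname{Re}(1/t)+\varepsilon|1/t|\ge1-\varepsilon$, which means that

$$\operatorname{Re}t+\varepsilon|t|\ge(1-\varepsilon)|t|^2.$$

By continuity this holds on the whole circle. It implies that $|t|\le q$ and

$$\operatorname{Re}s\ge(1-\varepsilon)(\beta+|t|^2).$$

Since $|s|^2\le8(\beta+|t|^2)$ and $|s|\le(1+\varepsilon)(1+q)=2q$, we obtain (3.4).

**Claim 2.** There is a probability measure $\nu$ on at most $2N+3$ points of the circle such that $\|\Pi(\lambda)\|_{L^2(\nu)}\ge r^N$ for every polynomial $\Pi$ with $\deg\Pi\le N$ and $\Pi(0)=1$.

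The map $\zeta\mapsto(\zeta^N\lambda(\zeta)^j)_{j=0}^N\in\mathbb C^{N+1}$ is holomorphic in the disc and continuous on its closure. Its Poisson mean at $r$ is therefore $(r^N,0,\dots,0)$. By Carathéodory's theorem, some probability measure $\nu$ on at most $2N+3$ points of the circle has the same mean. Thus

$$\int\zeta^N\Pi(\lambda)\,d\nu=r^N,$$

and the Cauchy–Schwarz inequality proves the claim.

Regard $E=L^2(\nu;\mathbb C)$ as a real Hilbert space, of dimension at most $4N+6$. Let $M_\lambda$ be multiplication by $\lambda$. For a linear isometry $U:E\to H$, put

$$x^*=U\mathbf1,\qquad\Lambda=UM_\lambda U^*+\beta(I-UU^*).$$

**Claim 3.** For every deterministic method that makes $N$ queries to $z\mapsto\Lambda(z-x^*)$, one can choose $U$ so that $\|z_N-x^*\|\ge r^N$.

Let $E_j$ be the real span of $\lambda,\dots,\lambda^j$, with $E_0=\{0\}$. Suppose that $U$ has been defined on $E_j$ when the query $z_j$ is made. Extend it isometrically to $E_{j+1}$, so that $U(E_{j+1}\ominus E_j)$ is orthogonal to $z_0,\dots,z_j$. Let $v_j\in E_j$ be such that $Uv_j$ is the projection of $z_j$ onto $UE_j$, and answer

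$$U(\lambda v_j-\lambda)+\beta(z_j-Uv_j).$$

This is defined because $\lambda v_j-\lambda\in E_{j+1}$.

After the output is given, extend $U$ to $E$ so that $U(E\ominus E_N)$ is orthogonal to $z_0,\dots,z_N$. All the extensions exist because $\dim H\ge\dim E+N+1$.

For the final isometry, $U^*z_j=v_j$ for $j<N$, so all the answers were correct. Also $U^*z_N\in E_N$. Claim 2 gives

$$\|z_N-x^*\|\ge\|\mathbf1-U^*z_N\|\ge r^N.$$

**Claim 4.** Assertions (i) and (ii) hold.

Put $\Sigma=\Lambda+\varepsilon|\Lambda|$. On $UE$ this operator corresponds to multiplication by $s$. On the orthogonal complement it is multiplication by $s(1)=(1+\varepsilon)\beta$. By (3.4),

$$\langle\Sigma e,e\rangle\ge(1-\varepsilon)\beta\|e\|^2,\qquad\langle\Sigma e,e\rangle\ge\frac{1-\varepsilon}8\|\Sigma e\|^2,\qquad\|\Sigma\|\le2q.$$

For (i), take $\beta=2q^3/\kappa$ and $M=(q/\beta)\Lambda$. The linear part of the operator in Lemma 2.4 is $\frac{q(q+1)}{2\beta}\Sigma$, which is $q$-strongly monotone and $\kappa$-Lipschitz. The best response at $z$ is $z-(q/\beta)\Lambda(z-x^*)$. So Claim 3 applies and gives (i).

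For (ii), take $\beta=(4N)^{-\alpha_*}$ and

$$Gz=\tfrac{1-\varepsilon}8\Sigma(z-x^*),\qquad v(z)=\tfrac{1-\varepsilon}8\Lambda(z-x^*).$$

Then $G$ is firmly nonexpansive and $\|v(z)-Gz\|=\varepsilon\|v(z)\|$. By (2.1), $(1-\varepsilon^2)v(z)$ is an admissible answer. Since $r^N\ge(1-\frac1{2N})^N\ge\frac12$, Claim 3 yields

$$\|Gz_N\|\ge\frac{(1-\varepsilon)^2}8\beta r^N\ge\frac{(1-\varepsilon)^2}{64}N^{-\alpha_*}.\qquad\square$$

We now return to GEP(1.1).

**Theorem 3.3.** *Let $H$ be infinite dimensional, $q\ge1$, $\kappa\ge8q^3$ and $0<\theta\le1/2$. Let $\mathcal N$ be the least number of best responses with which a deterministic method, given $x_0$, can guarantee*

$$\|\hat x-x^*\|\le\theta\|x_0-x^*\|$$

*for its output $\hat x$ on every problem satisfying Assumption 2.2. Then, with $p$ as in* (1.5),

$$\frac14\Big(\frac\kappa{2q^3}\Big)^p\log\frac1\theta\ \le\ \mathcal N\ \le\ C_q\,\kappa^p(\log\kappa)^{2p}\log\frac\kappa\theta,$$

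*where $C_q$ depends only on $q$. The iteration* (1.4) *attains the upper bound in every real Hilbert space.*

*Proof.* The lower bound follows from Theorem 3.2(i) and the inequality $1-x\ge e^{-2x}$ for $0\le x\le1/2$.

For the upper bound, apply Lemma 2.3 and Theorem 3.1(i) with $L=\kappa\mu$. Then (3.1) becomes (1.4), with

$$\tau=\Big(\frac{\delta^2}{320\kappa}\Big)^{1/\alpha},\qquad\gamma=\frac{\delta q}{20\kappa(q+1)}.$$

Choose $\alpha=\alpha_*(1-1/\log\kappa)$. Since $\log\kappa>2$,

$$\delta\ge\frac{\pi\alpha_*\sin(\pi\alpha_*/4)}{2\log\kappa},\qquad\frac1\alpha\le p+\frac{2p}{\log\kappa}.$$

It follows that $1/\tau\le C_q'\kappa^p(\log\kappa)^{2p}$. By Theorem 3.1(i), $\lceil2\tau^{-1}\log(\tau^{-3/2}/\theta)\rceil$ steps suffice. $\square$

For $\kappa=8q^3$ the lower bound is exponential in $\sqrt q$. Thus no deterministic best response method has a dimension-free bound that is polynomial in $q$ and $\kappa$ together.

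We close with two consequences. The first needs no skew-symmetry.

**Corollary 3.4.** *Consider a game with finitely many players whose strategy sets are real Hilbert spaces. Suppose that each cost $f_i(\cdot,x_{-i})$ is $\mu_0$-strongly convex with $q\mu_0$-Lipschitz gradient, and that $G=(\nabla_if_i)_i$ is strongly monotone and Lipschitz. For suitable $\alpha,\tau,\gamma$, the iteration* (1.4) *of simultaneous best responses converges linearly to the Nash equilibrium. Apart from these three constants, each player's update uses only that player's past actions and current best response.*

*Proof.* The last assertion of Lemma 2.3 applies to $y\mapsto\sum_if_i(y_i,x_{-i})$. Now use Theorem 3.1(i), and note that (1.4) acts on each player's coordinates separately. $\square$

The second concerns the problem of [8]. Let $Q$ be a nonempty closed convex subset of a real Hilbert space $H_2$. The data are as follows.

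- $A:H\to H_2$ is a nonzero bounded linear operator.
- $J_1:H\to C$ and $J_2:H_2\to Q$ are the resolvents of two generalized equilibrium problems. We assume, as in [8, Lemma 2.13], that they are everywhere defined and firmly nonexpansive, and that their fixed point sets are the two solution sets.
- $B:C\to H$ is $b$-inverse strongly monotone, and $\Omega$ is the solution set of its variational inequality.
- $K:C\to C$ is the $K$-mapping of finitely many nonexpansive mappings $T_i$, with parameters in $(0,1)$. It is nonexpansive, and $\operatorname{Fix}K=\bigcap_i\operatorname{Fix}T_i$ by [10].

For $0<\gamma_1<\|A\|^{-2}$ and $0<\gamma_2<2b$, put

$$S=K\,P_C(I-\gamma_2B)\,J_1\big(I+\gamma_1A^*(J_2-I)A\big),$$

$$\Theta=\operatorname{Fix}K\cap\Omega\cap\operatorname{Fix}J_1\cap A^{-1}(\operatorname{Fix}J_2).$$

**Corollary 3.5.** *Suppose that $\Theta\ne\emptyset$, and that at each $x$ one can compute some $y$ with*

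$$\|y-Sx\|\le\varepsilon\|y-x\|,$$

*where $\varepsilon<1$ is fixed. Let $0<\alpha<\alpha_*$. For each large $N$, let $\hat x_N$ be the point selected in Theorem 3.1(ii), using the same $x_0$, $L=2$ and $d_n=(1-\varepsilon^2)(x_n-y_n)$. Then $\{\hat x_N\}$ is bounded,*

$$\|\hat x_N-S\hat x_N\|=O\big((\log N/N)^\alpha\big),$$

*and every weak cluster point of $\{\hat x_N\}$ belongs to $\Theta$.*

*Proof.* All four factors of $S$ are nonexpansive and fix each $z\in\Theta$, so $\Theta\subseteq\operatorname{Fix}S$. The three factors other than $K$ are averaged. Each of them therefore strictly reduces the distance to $z$ at any point that it does not fix. So if $Sx=x$, these three factors fix $x$, and then so does $K$.

In particular, $A^*(I-J_2)Ax=0$, which gives

$$0=\langle(I-J_2)Ax,Ax-Az\rangle\ge\|(I-J_2)Ax\|^2.$$

Hence $\operatorname{Fix}S=\Theta$.

The operator $G=I-S$ is monotone and $2$-Lipschitz. By (2.1), $d_n$ is an $\varepsilon$-value of $G$ at $x_n$. Theorem 3.1(ii) gives the two bounds, and the demiclosedness of $I-S$ gives the last assertion. $\square$

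**Remark 3.6.** Our bounds count evaluations only, and the scheme stores its past iterates. Corollary 3.5 does not assert norm convergence. We do not know whether the polylogarithmic gap in Theorem 3.3 can be closed, or whether its exponent persists for best responses over a general convex set $C$.

## References

[1] A.S. Antipin, *Equilibrium programming: proximal methods*, Comput. Math. Math. Phys. **37** (1997), 1285–1296.

[2] W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien and G. Gidel, *Accelerating smooth games by manipulating spectral shapes*, arXiv:2001.00602 (2020).

[3] H.H. Bauschke and P.L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, Springer, New York, (2011).

[4] G. Bigi and M. Passacantando, *Twelve monotonicity conditions arising from algorithms for equilibrium problems*, Optim. Methods Softw. **30** (2015), 323–337.

[5] E. Blum and W. Oettli, *From optimization and variational inequalities to equilibrium problems*, Math. Stud. **63** (1994), 123–145.

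[6] R. Boczar, L. Lessard, A. Packard and B. Recht, *Exponential stability analysis via integral quadratic constraints*, arXiv:1706.01337 (2017).

[7] H.W. Bode, *Network Analysis and Feedback Amplifier Design*, Van Nostrand, New York, (1945).

[8] M. Farid and K.R. Kazmi, *A new mapping for finding a common solution of split generalized equilibrium problem, variational inequality problem and fixed point problem*, Korean J. Math. **27** (2019), 297–327.

[9] M. Hough, *Convergence of the Frank-Wolfe algorithm for monotone variational inequalities*, arXiv:2603.12104 (2026).

[10] A. Kangtunyakarn and S. Suantai, *A new mapping for finding common solutions of equilibrium problems and fixed point problems of finite family of nonexpansive mappings*, Nonlinear Anal. **71** (2009), 4448–4460.

[11] L. Lessard, B. Recht and A. Packard, *Analysis and design of optimization algorithms via integral quadratic constraints*, SIAM J. Optim. **26** (2016), 57–95.

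[12] C. Lubich, *Discretized fractional calculus*, SIAM J. Math. Anal. **17** (1986), 704–719.

[13] W.R. Mann, *Mean value methods in iteration*, Proc. Amer. Math. Soc. **4** (1953), 506–510.

[14] G. Mastroeni, *Gap functions for equilibrium problems*, J. Global Optim. **27** (2003), 411–426.

[15] A.S. Nemirovsky, *Information-based complexity of linear operator equations*, J. Complexity **8** (1992), 153–175.

[16] R.T. Rockafellar, *Monotone operators and the proximal point algorithm*, SIAM J. Control Optim. **14** (1976), 877–898.

[17] M.V. Solodov and B.F. Svaiter, *A hybrid projection-proximal point algorithm*, J. Convex Anal. **6** (1999), 59–70.

[18] S. Uryas'ev and R.Y. Rubinstein, *On relaxation algorithms in computation of noncooperative equilibria*, IEEE Trans. Automat. Control **39** (1994), 1263–1267.

[19] G. Zames and P.L. Falb, *Stability conditions for systems with monotone and slope-restricted nonlinearities*, SIAM J. Control **6** (1968), 89–108.

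[20] *Correcting best responses: Decision-dependent proximal point methods for monotone games*, preprint, arXiv:2612.21003 (2026).
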